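# Closing the Visual Sim-to-Real Gap: Perception Need Only Be Right More Often Than Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

A perception module trained in simulation misreads some real observations, and over a long horizon these mistakes can ruin a policy that is optimal in the simulator. Known guarantees for learning perception from interaction need structured dynamics or labelled states. Without them, the problem is exponentially hard even when the simulated physics is exact. We show that neither is needed if the transferred module is, at each step and given the past, right more often than it is wrong. Its mistakes may be systematic and arbitrarily large. Given a class $\Psi$ containing a correct decoder, an $\epsilon$-optimal policy can be learned from $\widetilde O(H(H/\epsilon)^{1+\kappa}\log|\Psi|)$ real episodes. Here $H$ is the horizon, and $\kappa$ and the hidden constant depend only on the number of actions and the module's margin. We prove that both the threshold and the exponent of $1/\epsilon$ are optimal. The upper bound is a case of a general theorem: in any MDP whose optimal value function and policy are realizable, it suffices to transfer a critic whose error has conditional median zero, with a margin. Under a completeness condition, least-squares regression and random actions are enough.

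## 1 Introduction

Simulation is the usual answer to the cost of reinforcement learning (RL) on physical systems, and a simulator can mislead in two ways. Its physics may be wrong, which is *dynamics shift*. Its observations may also differ from real ones, which is *visual shift*. Wagenmaker et al. (2024) proved that a simulator stays useful under the first kind of error. In low-rank MDPs with inverse-polynomially small dynamics error, exploration policies learned in simulation make real-world learning efficient. Visual shift is the first problem they leave open.

Visual shift is hard even when the physics is perfect. Suppose a module trained in simulation reads 90% of real frames correctly. The optimal simulated policy, run through this module for $H$ steps, may succeed with probability $0.9^H$. The mistakes are systematic, so reading a frame twice does not help. True states are never revealed, so there are no labels for retraining. The learner must also perceive well in order to reach the states where it needs data. Existing theory escapes this circle by assuming simple underlying dynamics, and shows that the general problem is intractable (Amortila et al., 2024). How accurate must transferred perception be for real-world RL to be tractable with *no* structural assumption on the dynamics?

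We show that it must be right more often than wrong, and that this is enough. The idea is to use the module to *judge candidate solutions*. Composing it with the simulated value function gives a critic that is usually right. Two candidate value functions that each match this critic on most next observations must match one another on a constant fraction of them. A disagreement between the candidates therefore dies out geometrically along a trajectory. But if both satisfy the Bellman equation, their disagreement cannot shrink in expectation while we follow the more optimistic one. These two facts are compatible only if the candidates nearly agree from the start, and both can be checked using logarithmically many random actions.

Formally, suppose the module is right with probability at least $\alpha$, is wrong with probability at most $\eta$, and may abstain. With $A$ actions, the number of real episodes needed to find an $\epsilon$-optimal policy behaves as follows.

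| Margin | Worst-case number of episodes |
|---|---|
| $\alpha-\eta\ge 1-1/A$ | polynomial, with rate $\epsilon^{-2}$ |
| $0<\alpha-\eta<1-1/A$ | polynomial, with rate $\epsilon^{-(1+\kappa)}$, where $\kappa=\log A/\log\frac{1}{1-\alpha+\eta}$ |
| $\alpha-\eta\le 0$ | exponential in $H$, even for constant $\epsilon$ |

The upper bounds use no rank, reachability, coverability or Bellman completeness condition, and no resets to intermediate states. They tolerate dynamics shift at the price paid by the simulation lemma, up to a logarithmic factor. Our results thus complement those of Wagenmaker et al.: we remove a constant visual gap in arbitrary MDPs, while they go below a small dynamics gap in low-rank MDPs.

## 2 Related Work

**Provable Transfer in RL.** The simulation lemma bounds the loss of direct transfer by the dynamics error (Kearns and Singh, 2002). Wagenmaker et al. (2024) improve on it by showing that transferred exploration policies come within logarithmically many random steps of the relevant real states. We take from them the aim of using a simulator to shorten random exploration to a logarithmic window. Our mechanism is different, since in our setting no small set of policies need cover the state space. Transfer across observation spaces is studied by Sun et al. (2022) and Mahajan et al. (2026). To our knowledge, no earlier work identifies the accuracy at which transferred perception makes a general MDP learnable.

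**Rich Observations.** Decoders can be learned from interaction when there are few latent states (Du et al., 2019; Misra et al., 2020). The closest work is that of Amortila et al. (2024), who consider general latent dynamics. They prove that learning can be intractable even if the latent MDP is known. Their positive results add assumptions such as pushforward coverability or access to true states in hindsight. Mhammedi et al. (2024) obtain guarantees from realizability and coverability, using resets in the target environment. We replace such assumptions with an imperfect perception module. Our condition on the module is a sequential relative of bounded label noise (Massart and Nédélec, 2006).

**Transferring Value Functions.** An approximate value function can shorten the planning horizon (Sun et al., 2018; Cheng et al., 2021), and Yin et al. (2025) apply this idea to sim-to-real fine-tuning. Their guarantees for short lookahead carry a bias that scales with the critic's error. Our critic may have constant mean error, and the resulting bias is removed entirely. Golowich and Moitra (2022) allow partly inaccurate value advice in tabular MDPs.

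Our algorithms also use several known devices. Learning one step at a time follows Ross and Bagnell (2010), and doing so from a short window of random actions follows Laidlaw et al. (2024). Importance-weighted Bellman tests come from Jiang et al. (2017), and comparing candidates in pairs to avoid completeness comes from Xie and Jiang (2021). The new ingredient is the use of an unreliable critic to make each comparison end quickly.

## 3 Preliminaries

**Markov Decision Processes.** The real environment $\mathcal M^{\mathsf{real}}$ is an episodic MDP with a countable observation space $\mathcal X$, an action set $\mathcal A$ of size $A\ge2$, horizon $H$, and an arbitrary initial distribution. Rewards are observed, are nonnegative, and sum to at most one along every trajectory. We write $V_0^\pi$ for the value of a policy, and $V_0^\star$, $V_h^\star$, $Q_h^\star$ for the optimal values. The law of $x_{h+1}$ given $(x_h,a_h)=(x,a)$ is $P_h[\,\cdot\mid x,a]$, and

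$$\mathcal T_hv(x,a):=\mathbb E[r_h+v(x_{h+1})\mid x_h=x,\ a_h=a].$$

The simulator $\mathcal M^{\mathsf{sim}}$ has its own state space $\mathcal S$, with the same actions, horizon and reward normalization. We use it only through its optimal value function $V^{\mathsf{sim}}$ and a deterministic optimal policy $\pi^{\mathsf{sim}}$.

**Assumption 1 (Visual Shift).** There is an unknown decoder $\psi^\star:\mathcal X\to\mathcal S$ with the following property. For all $(x,a,h)$, the mean real reward equals the simulated reward at $(\psi^\star(x),a)$, and the conditional law of $\psi^\star(x_{h+1})$ is within total variation distance $\epsilon_{\mathrm{sim}}$ of $P_h^{\mathsf{sim}}(\cdot\mid\psi^\star(x),a)$.

Observations may contain arbitrary distractors, including ones correlated in time.

**Transferred Perception.** We are given a module $\widehat\psi:\mathcal X\to\mathcal S\cup\{\bot\}$, where $\bot$ denotes abstention. Fix a tolerance $\xi\ge0$. A reading $\widehat\psi(x)\ne\bot$ at step $h$ is *right* if

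$$|V_h^{\mathsf{sim}}(\widehat\psi(x))-V_h^{\mathsf{sim}}(\psi^\star(x))|\le\xi,$$

and is *wrong* otherwise. In particular, an exact reading is always right.

**Assumption 2 (Accuracy).** For all $(x,a)$ and $h<H$, under $P_h[\,\cdot\mid x,a]$ the reading of $x_{h+1}$ is right with probability at least $\alpha$ and wrong with probability at most $\eta$.

For example, suppose observations are drawn afresh from each state, simulated observations determine the state, and the real and simulated observation laws are within total variation distance $\eta$. Then the simulator's own decoder satisfies Assumption 2 with $\alpha=1-\eta$. The margin is positive for every visual gap below $1/2$.

**Function Approximation.** We are given a finite class $\Psi$ of maps $\mathcal X\to\mathcal S$.

**Assumption 3 (Decoder Class).** Some $\psi^\circ\in\Psi$ satisfies $\mathbb P^\pi[\psi^\circ(x_h)\ne\psi^\star(x_h)]\le\epsilon_{\mathrm{dec}}$ for all $\pi$ and $h$.

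We speak of *pure visual shift* when $\epsilon_{\mathrm{sim}}=\epsilon_{\mathrm{dec}}=\xi=0$.

A *candidate* is a pair $f=(v^f,\pi^f)$ with $v_h^f:\mathcal X\to[0,1]$ and $\pi_h^f:\mathcal X\to\mathcal A$. The simulator supplies a class of candidates and a *critic*:

$$\mathcal F:=\{(V^{\mathsf{sim}}\circ\psi,\ \pi^{\mathsf{sim}}\circ\psi):\psi\in\Psi\},\qquad U_h(x):=V_h^{\mathsf{sim}}(\widehat\psi(x)).\tag{3.1}$$

We set $U_h(x)=-\infty$ when the module abstains, and $v^f_{H+1}=U_{H+1}=0$. When $\alpha>\eta$, define

$$\rho:=\max\{1-\alpha+\eta,\ 1/A\},\qquad \kappa:=\frac{\log A}{\log(1/\rho)}\ge1.$$

**PAC Reinforcement Learning.** Given $\epsilon,\delta\in(0,1)$, the learner seeks $\widehat\pi$ with $V_0^\star-V_0^{\widehat\pi}\le\epsilon$ with probability at least $1-\delta$. Only real episodes are counted.

## 4 Theoretical Results

We begin with two negative results. Section 4.1 shows that transferring policies fails under a small visual shift, and Section 4.2 shows that every method fails when the module is right only half the time. Section 4.3 gives our main theorem, and Section 4.4 shows that it is sharp.

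### 4.1 Policy Transfer Is Inefficient under Visual Shift

Direct transfer with random perturbations, and the exploration phase of Wagenmaker et al. (2024), both gather data in the following way.

**Protocol 4.1 (Policy Transfer).** Before seeing real data, choose $T$ policies, which may be randomized and may use the history within an episode. Run each for one real episode. Then compute $\widehat\pi$ from the data by any rule.

**Proposition 1.** For every $\beta\in(0,1)$ and even $H$, there is a family of pure visual shifts of one simulator, with two actions, six states per step, $\alpha=1-\beta$ and $\eta=\beta$, such that the following holds. Every member has $V_0^\star=1$, and every instance of Protocol 4.1 has, on some member,

$$\mathbb E[V_0^{\widehat\pi}]\le(T+1)e^{-\beta H/4}.$$

Thus a module with 99% accuracy does not make exploration policies transferable over long horizons.

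### 4.2 The Limits of an Exact Simulator

Adaptive data collection does not help if the module has no margin. This remains so when the transferred policy nearly always acts optimally.

**Proposition 2.** For every $\beta\in(0,1)$ and $H$, there is a family of pure visual shifts of one simulator, with $A=2$, $|\Psi|\le2^H$ and $\alpha=\eta=1/2$, such that:

1. Given any $(x_h,a_h)$, the next reading is exact with probability at least $(1-\beta)/2$, and the next action of $\pi^{\mathsf{sim}}\circ\widehat\psi$ is optimal with probability at least $1-\beta$.
2. Every member has $V_0^\star=1$, and every algorithm using $T$ episodes has $\mathbb E[V_0^{\widehat\pi}]\le(T+1)e^{-\beta H/2}$ on some member.

### 4.3 Efficient Sim-to-Real Learning via Critic Transfer

Our algorithm learns the policy one step at a time. It takes $\alpha,\eta,\xi$ as inputs and uses the parameters

$$\epsilon_1:=\frac{\epsilon}{16H},\qquad m:=\Big\lceil\log_{1/\rho}\frac1{\epsilon_1}\Big\rceil,\qquad \tau:=\frac{\epsilon_1}{8m},\qquad \lambda_k:=\frac{\tau}{\rho^{k}},$$

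$$\iota:=\log\frac{8mH|\mathcal F|^2}{\delta},\qquad n:=\big\lceil320\,Am^2\epsilon_1^{-(1+\kappa)}\iota\big\rceil.$$

At stage $h$ it examines a window of $K:=\min\{m,H-h+1\}$ steps. To compare an ordered pair of candidates $(f,g)$, imagine following $\pi^f$ from step $h$ for as long as $f$ promises noticeably more than $g$. Abbreviate $v_t^f=v_t^f(x_t)$ and $U_t=U_t(x_t)$, and define

$$I_k:=\prod_{j=1}^{k}\mathbb I\{v^f_{h+j}>v^g_{h+j}+2\xi\},\qquad W_k:=\prod_{j=0}^{k}A\,\mathbb I\{a_{h+j}=\pi^f_{h+j}(x_{h+j})\}.$$

Here $I_k$ indicates that the comparison is still running, with $I_0=1$. The weight $W_k$ lets us evaluate the comparison from uniformly random actions. For $0\le k<K$ and $t=h+k$, define four scores:

$$\begin{aligned}
Y_k^1&:=v_t^f-r_t-v_{t+1}^f, & Y_k^2&:=\alpha-\mathbb I\{U_{t+1}\ge v_{t+1}^f-\xi\},\\
Y_k^3&:=r_t+v_{t+1}^g-v_t^g, & Y_k^4&:=\mathbb I\{U_{t+1}>v_{t+1}^g+\xi\}-\eta.
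\end{aligned}$$

The first two are evidence that $f$ promises too much, according to the Bellman equation and to the critic. The last two are evidence that $g$ promises too little. Writing $\widehat{\mathbb E}$ for the average over the episodes of stage $h$, we say that *test $i$ of $(f,g)$ passes* if

$$\widehat{\mathbb E}\big[W_kI_k(Y_k^i-\lambda_k)\big]\le2\tau\qquad\text{for all }0\le k<K.\tag{4.1}$$

> **Algorithm 1 (Critic Transfer).** For $h=1,\dots,H$:
>
> 1. Collect $n$ real episodes, playing $\widehat\pi_1,\dots,\widehat\pi_{h-1}$ and then uniformly random actions.
> 2. *Accept* $f\in\mathcal F$ if, for every $g\in\mathcal F$, tests 1 and 2 of $(f,g)$ and tests 3 and 4 of $(g,f)$ pass.
> 3. Choose an accepted $\widehat f$, or any candidate if none is accepted. Set $\widehat\pi_h:=\pi_h^{\widehat f}$.
>
> Return $\widehat\pi$.

**Theorem 1.** Suppose Assumptions 1 to 3 hold with $\alpha>\eta$, and that

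$$\epsilon\ge128Hm\,(\epsilon_{\mathrm{sim}}+3\epsilon_{\mathrm{dec}}).\tag{4.2}$$

Then Algorithm 1 uses

$$Hn=O\left(AHm^2\Big(\frac{16H}{\epsilon}\Big)^{1+\kappa}\log\frac{mH|\Psi|}{\delta}\right)$$

real episodes, and with probability at least $1-\delta$ it returns a policy with $V_0^\star-V_0^{\widehat\pi}\le\epsilon+4H\xi$.

Under pure visual shift, Theorem 1 reaches every accuracy $\epsilon>0$. The wrong readings leave no residual error, however large they are. When $\alpha-\eta\ge1-1/A$, the bound is $\widetilde O(AH^3\log|\Psi|/\epsilon^2)$. With two actions, a module that is right 75% of the time already achieves this rate.

Condition (4.2) matches, up to a factor $O(m)$, the loss $2H\epsilon_{\mathrm{sim}}$ that the simulation lemma allows with *perfect* perception. Some such floor is unavoidable without structure, since the real dynamics can hide an advantage of size $\epsilon_{\mathrm{sim}}$ at one leaf of a tree.

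**Beyond Visual Shift.** The proof uses only the following property, which makes sense for any finite class of candidates $\mathcal F$ and any critic $U_h:\mathcal X\to[-\infty,\infty)$.

**Assumption 4 (Critic with a Margin).** There are $f^\circ=(v^\circ,\pi^\circ)\in\mathcal F$ and functions $\Delta_h\ge0$, with $\mathbb E^\pi[\Delta_h(x_h)]\le b$ for all $\pi$ and $h$, such that the following holds. For all $(x,a,h)$, writing $a^\circ=\pi_h^\circ(x)$,

$$\mathcal T_hv_{h+1}^\circ(x,a^\circ)\ge v_h^\circ(x)-\Delta_h(x),\qquad \mathcal T_hv_{h+1}^\circ(x,a)\le v_h^\circ(x)+\Delta_h(x),\tag{4.3}$$

$$\begin{aligned}
P_h[U_{h+1}\ge v_{h+1}^\circ-\xi\mid x,a^\circ]&\ge\alpha-\Delta_h(x),\\
P_h[U_{h+1}>v_{h+1}^\circ+\xi\mid x,a]&\le\eta+\Delta_h(x).
\end{aligned}\tag{4.4}$$

**Theorem 2.** In any MDP, suppose Assumption 4 holds with $0\le\eta<\alpha\le1$ and $b\le\epsilon/(128Hm)$. Then Algorithm 1 uses $Hn$ episodes, and with probability at least $1-\delta$ it returns a policy with $V_0^\star-V_0^{\widehat\pi}\le\epsilon+4H\xi$.

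When $b=0$, condition (4.3) says only that $\mathcal F$ contains the optimal value function paired with an optimal policy. Condition (4.4) holds with $\alpha>\eta$ whenever the critic's error has conditional median zero with a margin. For instance, the critic may be too high 45% of the time, too low 45% of the time, and correct in the remaining 10%. The condition also covers a critic that never underestimates and is exact with any fixed positive probability. The transition kernels of simulator and reality need not be close at all.

**Remark 4.1 (Errors in Bursts).** Let $b=0$ and let $\ell$ divide $H$. Suppose (4.4) holds only for $x_{h+\ell}$ given $x_h$, with the first inequality under $\pi^\circ$ and the second under every policy. Treat each block of $\ell$ steps as one step, whose reward is the block's total and whose action is a policy for the block. Summing (4.3) gives its analogue for blocks. The proof uses the action set only through the weight identity (B.1), which now holds with $A^\ell$ in place of $A$. Hence Theorem 2 holds with $(H,A)$ replaced by $(H/\ell,A^\ell)$.

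### 4.4 The Threshold and the Exponent Are Optimal

A reading cannot be both right and wrong, so we may take $\alpha+\eta\le1$ in Assumption 2.

**Theorem 3.** Let $A\ge2$ and $\alpha+\eta\le1$. In each case below there is a family of pure visual shifts satisfying Assumptions 1 to 3. Its members share a simulator, a module and a class $\Psi$, all known to the learner.

1. Let $0<\alpha-\eta\le1-1/A$, let $\epsilon\le1/4$, and let $J\ge1$ be an integer. Suppose $L:=\lfloor\log_{1/\rho}\frac{(1-\rho)H}{8\epsilon}\rfloor$ satisfies $2\le L\le H/2-1$. Then $\log|\Psi|\le JL\log A$, and every algorithm using
$$T\le\frac{J}{8A\epsilon}\left(\frac{(1-\rho)H}{8\epsilon}\right)^{\kappa}$$
episodes has $\mathbb E[V_0^\star-V_0^{\widehat\pi}]\ge\epsilon$ on some member.
2. Let $\alpha\le\eta$ and $H\ge2$. Then $\log|\Psi|\le H\log A$, and every algorithm using $T\le A^H/4$ episodes has $\mathbb E[V_0^\star-V_0^{\widehat\pi}]\ge1/2$ on some member.

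For fixed $A$ and margin, part 1 matches Theorem 1 up to a factor $H^2$ and logarithms. For larger margins, the exponent $2$ is already forced by bandit problems, in which Assumption 2 is vacuous. Proposition 2 shows that the threshold $1/2$ for a module that never abstains is unchanged if only exact readings count as right.

**Necessity of Conditioning on the Past.** High accuracy on average cannot replace Assumption 2. A module can be exact throughout 99% of episodes and uninformative throughout the rest. Recovering the value of the remaining episodes can then take exponentially many samples (Appendix D.2).

## 5 A Least-Squares Algorithm

Algorithm 1 enumerates pairs of candidates. Under a completeness condition, it can be replaced by a procedure that uses only least-squares regression and random actions, the real-world primitives of Wagenmaker et al. (2024).

Suppose $V^\star_{t+1}$ is known to lie in an interval of width $w$ at each observation. Clip the critic to these intervals and perform one Bellman backup. By (4.4), the result overestimates $V_t^\star$ by at most $\eta w$ and underestimates it by at most $(1-\alpha)w$. Each backup therefore shrinks the intervals by a factor $\rho$.

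Let $\mathcal G_t$ be finite classes of functions $\mathcal X\times\mathcal A\to[0,2]$, each of size at most $G$. Write $\mathrm{clip}(u,R)$ for the point of the interval $R$ nearest to $u$.

> **Algorithm 2 (Clipped Fitted Iteration).** For $h=1,\dots,H$:
>
> 1. Collect $n'$ episodes as in Algorithm 1.
> 2. Set $w_{h+K}:=\mathbb I\{h+K\le H\}$, $R_{h+K}:=[0,w_{h+K}]$ and $c_{h+K}:=\mathrm{clip}(U_{h+K},R_{h+K})$.
> 3. For $t=h+K-1,\dots,h$, set $w_t:=\rho w_{t+1}$ and
> $$\begin{aligned}\widehat q_t&\in\arg\min_{q\in\mathcal G_t}\widehat{\mathbb E}\big[(q(x_t,a_t)-r_t-c_{t+1}(x_{t+1}))^2\big],\\ R_t(x)&:=\max_a\widehat q_t(x,a)+[-\eta w_{t+1},\ (1-\alpha)w_{t+1}],\\ c_t(x)&:=\mathrm{clip}\big(\mathrm{clip}(U_t(x),R_t(x)),[0,1]\big).\end{aligned}$$
> 4. Let $\widehat\pi_h$ be greedy for $\widehat q_h$.

**Theorem 4.** Suppose (4.4) holds with $\alpha>\eta$, $\xi=0$, $\Delta_h=0$, $v^\circ=V^\star$ and an optimal policy $\pi^\circ$. Suppose also that $\mathcal T_tc_{t+1}\in\mathcal G_t$ for every target $c_{t+1}$ that Algorithm 2 can form, whatever the choice of $\widehat q_{t+1}\in\mathcal G_{t+1}$. Take

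$$n':=\Big\lceil43A\,(16H/\epsilon)^{2+\kappa}\log\frac{2mHG^2}{\delta}\Big\rceil.$$

Then Algorithm 2 solves at most $mH$ regression problems and returns an $\epsilon$-optimal policy with probability at least $1-\delta$.

## 6 Discussion

We have determined when a perception module from simulation makes an arbitrary real MDP learnable, and at what rate. The analysis suggests keeping the simulated critic fixed during real-world training and using it as a quantile constraint on the learned values. Several questions remain.

- Can Theorem 2 be attained with a standard regression oracle under realizability alone? Theorem 4 needs completeness and loses a factor $H/\epsilon$.
- What is the exact dependence on the horizon? Theorem 1 and part 1 of Theorem 3 differ by a factor $H^2$.
- The exponent must grow with $\log A$ in the worst case. Which properties of continuous control systems remove this dependence?

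## A Technical Results

**Lemma A.1 (Bernstein's Inequality).** Let $\overline Z$ be the average of $n$ independent copies of $Z$, where $\mathrm{Var}(Z)\le s^2$ and $|Z-\mathbb EZ|\le M$. For any $\iota>0$, with probability at least $1-2e^{-\iota}$,

$$|\overline Z-\mathbb EZ|\le\sqrt{2s^2\iota/n}+2M\iota/(3n).$$

**Lemma A.2.** Under Assumptions 1 to 3, the class and critic in (3.1) satisfy Assumption 4 with $b=\epsilon_{\mathrm{sim}}+3\epsilon_{\mathrm{dec}}$.

*Proof.* Let $f^\circ$ be the candidate induced by $\psi^\circ$. Put $d_H:=0$ and, for $h<H$,

$$d_h(x):=\max_aP_h[\psi^\circ(x_{h+1})\ne\psi^\star(x_{h+1})\mid x,a].$$

Define

$$\Delta_h(x):=\epsilon_{\mathrm{sim}}+2\,\mathbb I\{\psi^\circ(x)\ne\psi^\star(x)\}+d_h(x).$$

Following $\pi$ and then playing the maximizing action is itself a policy. Hence $\mathbb E^\pi[d_h(x_h)]\le\epsilon_{\mathrm{dec}}$, and so $\mathbb E^\pi[\Delta_h(x_h)]\le b$.

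If $\psi^\circ(x)\ne\psi^\star(x)$, then $\Delta_h(x)\ge2$ and all four inequalities are trivial. Otherwise, since $V^{\mathsf{sim}}\in[0,1]$, Assumption 1 gives

$$|\mathcal T_hv_{h+1}^\circ(x,a)-Q_h^{\mathsf{sim}}(\psi^\circ(x),a)|\le\epsilon_{\mathrm{sim}}+d_h(x),$$

where $Q^{\mathsf{sim}}$ is the simulator's optimal $Q$-function. This implies (4.3).

For $h<H$, consider a next observation on which $\psi^\circ$ and $\psi^\star$ agree. A right reading implies $U_{h+1}\ge v_{h+1}^\circ-\xi$, while $U_{h+1}>v_{h+1}^\circ+\xi$ implies a wrong reading. Assumption 2 and a union bound give (4.4). For $h=H$, (4.4) holds because $U_{H+1}=v_{H+1}^\circ=0$. $\square$

## B Proof of Main Results

Section B.1 shows that the tests are accurate. Section B.2 shows that accepted candidates cannot disagree for long, and Section B.3 deduces Theorems 1 and 2.

Fix a stage $h$ and condition on all earlier stages. Let $\mathbb E^f$ denote expectation when we play $\widehat\pi_1,\dots,\widehat\pi_{h-1}$ and then $\pi^f$. Let $\mathbb E$ denote expectation under the data distribution of this stage. For any bounded function $F$ of the trajectory up to $x_{h+k+1}$,

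$$\mathbb E[W_kF]=\mathbb E^f[F],\qquad W_k\in\{0,A^{k+1}\}.\tag{B.1}$$

For an ordered pair $(f,g)$, write $p_k:=\mathbb E^f[I_k]$. The definition of $m$ and the identity $A=\rho^{-\kappa}$ give $\rho^m\le\epsilon_1$ and, for $0\le k<m$,

$$\rho^k>\epsilon_1,\qquad \lambda_k\le\frac1{8m},\qquad (A\rho)^k=(\rho^k)^{1-\kappa}\le\epsilon_1^{1-\kappa}.\tag{B.2}$$

### B.1 Accuracy of the Tests

**Lemma B.1.** With probability at least $1-\delta$, the following holds for all stages, all ordered pairs, and all $i\in\{1,2,3,4\}$.

1. If $\mathbb E^f[I_kY_k^i]\le\tau$ for all $k<K$, then test $i$ passes.
2. If test $i$ passes, then $\mathbb E^f[I_kY_k^i]\le2\lambda_kp_k+3\tau$ for all $k<K$.

*Proof.* Let $Z:=W_kI_k(Y_k^i-\lambda_k)$. Since $|Y_k^i-\lambda_k|\le3$, identity (B.1) gives

$$\mathbb EZ=\mathbb E^f[I_kY_k^i]-\lambda_kp_k,\qquad \mathbb EZ^2\le9A^{k+1}p_k,\qquad |Z-\mathbb EZ|\le6A^{k+1}.$$

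Put $u:=A^{k+1}\iota/n$. By Lemma A.1, the AM–GM inequality and $\lambda_k\le1/8$, with probability at least $1-2e^{-\iota}$,

$$|\widehat{\mathbb E}Z-\mathbb EZ|\le\sqrt{18up_k}+4u\le\lambda_kp_k+\frac{5u}{\lambda_k}.$$

Our sample size satisfies $n\ge5A\epsilon_1^{1-\kappa}\iota/\tau^2$. Thus, by (B.2),

$$\frac{5u}{\lambda_k}=\frac{5A(A\rho)^k\iota}{n\tau}\le\tau.$$

It follows that

$$\mathbb E^f[I_kY_k^i]-2\lambda_kp_k-\tau\ \le\ \widehat{\mathbb E}Z\ \le\ \mathbb E^f[I_kY_k^i]+\tau.$$

Comparing with (4.1) gives both claims. There are at most $4mH|\mathcal F|^2$ choices of stage, pair, $i$ and $k$, so a union bound finishes the proof. $\square$

For the rest of this appendix we work on the event of Lemma B.1 and under the hypotheses of Theorem 2. In particular, $b\le\tau$.

**Lemma B.2.** The candidate $f^\circ$ is accepted at every stage.

*Proof.* Let $t=h+k$, and note that $I_k$ is determined by the trajectory up to $x_t$.

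For a pair $(f^\circ,g)$, the action at step $t$ under $\mathbb E^{f^\circ}$ is $\pi_t^\circ(x_t)$. The first inequalities of (4.3) and (4.4) show that $Y_k^1$ and $Y_k^2$ have conditional mean at most $\Delta_t(x_t)$.

For a pair $(g,f^\circ)$, the second inequalities of (4.3) and (4.4) give the same bound for $Y_k^3$ and $Y_k^4$, whichever action $g$ takes.

In all four cases the mean of $I_kY_k^i$ is at most $b\le\tau$. Part 1 of Lemma B.1 applies. $\square$

### B.2 Accepted Candidates Do Not Disagree for Long

**Lemma B.3.** Let $f$ and $g$ be accepted. For the pair $(f,g)$,

$$\mathbb E^f[I_kY_k^i]\le9\tau\quad\text{for all }i\text{ and }k<K,\qquad\text{and}\qquad p_K\le\tfrac{21}{4}\epsilon_1.$$

*Proof.* All four tests of $(f,g)$ pass: the first two because $f$ is accepted, and the last two because $g$ is.

Let $t=h+k$. If $U_{t+1}\ge v_{t+1}^f-\xi$ and $U_{t+1}\le v_{t+1}^g+\xi$, then $v_{t+1}^f\le v_{t+1}^g+2\xi$, so $I_{k+1}=0$. Therefore

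$$\begin{aligned}I_{k+1}&\le I_k\big(\mathbb I\{U_{t+1}<v_{t+1}^f-\xi\}+\mathbb I\{U_{t+1}>v_{t+1}^g+\xi\}\big)\\&=I_k\,(1-\alpha+\eta+Y_k^2+Y_k^4).\end{aligned}$$

Taking expectations and using part 2 of Lemma B.1,

$$p_{k+1}\le\rho p_k+4\lambda_kp_k+6\tau\qquad(k<K).\tag{B.3}$$

Let $z_k:=p_k/\rho^k$, so that $z_0=1$. For $k+1<K$, dividing (B.3) by $\rho^{k+1}$ and using (B.2) gives

$$z_{k+1}+\tfrac32\le(1+4\lambda_{k+1})\big(z_k+\tfrac32\big)\le\big(1+\tfrac1{2m}\big)\big(z_k+\tfrac32\big).$$

Hence $z_k\le\frac52\sqrt e-\frac32<3$ for every $k<K$. Thus $\lambda_kp_k=\tau z_k\le3\tau$, and part 2 of Lemma B.1 gives the first claim.

If $K<m$, then $h+K=H+1$. Both value functions vanish at that step, so $p_K=0$. If $K=m$, then (B.3) gives

$$p_K\le3\rho^m+18\tau\le3\epsilon_1+\tfrac94\epsilon_1.\qquad\square$$

**Lemma B.4.** Let $f$ and $g$ be accepted, and put $\Gamma:=2\xi+\frac{15}{2}\epsilon_1$. Then

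$$\mathbb E^f[v_h^f-v_h^g]\le\Gamma\qquad\text{and}\qquad\mathbb E^f[v_h^f-r_h-v_{h+1}^g]\le\Gamma.$$

*Proof.* Let $D_k:=v_{h+k}^f-v_{h+k}^g$ and $S:=\sum_{k<K}I_k\in\{1,\dots,K\}$. The indicators $I_k$ are nonincreasing, and $Y_k^1+Y_k^3=D_k-D_{k+1}$. Hence

$$D_0=D_S+\sum_{k<K}I_k\,(Y_k^1+Y_k^3).\tag{B.4}$$

If $I_K=0$, then $I_{S-1}=1$ and $I_S=0$, so $D_S\le2\xi$. If $I_K=1$, then $D_S\le1$. In both cases $D_S\le2\xi+I_K$.

The sum in (B.4) has at most $2m$ terms, each with mean at most $9\tau$ by Lemma B.3. Therefore

$$\mathbb E^f[D_0]\le2\xi+\tfrac{21}4\epsilon_1+18m\tau=\Gamma.$$

For the second claim, observe that $v_h^f-r_h-v_{h+1}^g=D_0-Y_0^3$. This is the right side of (B.4) with one term removed, so the same bound applies. $\square$

### B.3 Proofs of Theorems 1 and 2

*Proof of Theorem 2.* By Lemma B.2, both $f^\circ$ and the chosen candidate $\widehat f$ are accepted at stage $h$. The law of $x_h$ is the same under $\mathbb E^{f^\circ}$, under $\mathbb E^{\widehat f}$, and under the final policy $\widehat\pi$.

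Apply the first claim of Lemma B.4 to $(f^\circ,\widehat f)$ and the second claim to $(\widehat f,f^\circ)$. Adding the two inequalities gives

$$\mathbb E^{\widehat\pi}\big[v_h^\circ(x_h)-r_h-v_{h+1}^\circ(x_{h+1})\big]\le2\Gamma.$$

Summing over $h$ yields $\mathbb E[v_1^\circ(x_1)]-V_0^{\widehat\pi}\le2H\Gamma$. Summing the second inequality of (4.3) along an optimal policy yields $V_0^\star\le\mathbb E[v_1^\circ(x_1)]+Hb$. Since $b\le\tau\le\epsilon_1$,

$$V_0^\star-V_0^{\widehat\pi}\le4H\xi+16H\epsilon_1=4H\xi+\epsilon.\qquad\square$$

*Proof of Theorem 1.* Combine Lemma A.2 with Theorem 2, and use $|\mathcal F|\le|\Psi|$. $\square$

## C Learning by Least Squares

*Proof of Theorem 4.* Fix a stage $h$ and condition on earlier stages. Let $\|\cdot\|$ be the $L_2$ norm under this stage's data distribution, and put $\iota':=\log(2mHG^2/\delta)$.

**Regression error.** Fix $t$, a possible target $c_{t+1}$, and $q\in\mathcal G_t$. Let $y:=r_t+c_{t+1}(x_{t+1})\in[0,2]$ and $\overline q:=\mathcal T_tc_{t+1}\in\mathcal G_t$. The variable $Z:=(q-y)^2-(\overline q-y)^2$ satisfies

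$$\mathbb EZ=\|q-\overline q\|^2,\qquad |Z|\le4,\qquad \mathbb EZ^2\le16\,\mathbb EZ.$$

By Lemma A.1 and AM–GM, with probability at least $1-2e^{-\iota'}$,

$$\mathbb EZ\le\widehat{\mathbb E}Z+\tfrac12\mathbb EZ+\frac{64\iota'}{3n'}.$$

For each stage and step there are at most $G$ targets and $G$ choices of $q$. The least-squares solution has $\widehat{\mathbb E}Z\le0$. So with probability at least $1-\delta$, every regression satisfies

$$\|\widehat q_t-\mathcal T_tc_{t+1}\|\le\epsilon_{\mathrm{reg}}:=\sqrt{43\iota'/n'}.$$

**Shrinking intervals.** Let $d_t(x)$ be the distance from $V_t^\star(x)$ to $R_t(x)$. Then $d_{h+K}=0$, and $R_t(x)$ has width at most $w_t$. Clipping is monotone, so

$$V_t^\star-d_t-w_t\,\mathbb I\{U_t<V_t^\star\}\ \le\ c_t\ \le\ V_t^\star+d_t+w_t\,\mathbb I\{U_t>V_t^\star\}.\tag{C.1}$$

The outer clip to $[0,1]$ preserves both inequalities because $V_t^\star\in[0,1]$. For $h\le t<h+K$, define

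$$e_t(x):=\max_a|\widehat q_t-\mathcal T_tc_{t+1}|(x,a)+\max_a\mathbb E[d_{t+1}(x_{t+1})\mid x,a].$$

Apply (C.1) at step $t+1$ and then (4.4). For all $(x,a)$ this gives

$$\begin{aligned}\widehat q_t(x,a)&\le Q_t^\star(x,a)+\eta w_{t+1}+e_t(x),\\ \max_{a'}\widehat q_t(x,a')&\ge V_t^\star(x)-(1-\alpha)w_{t+1}-e_t(x).\end{aligned}$$

These inequalities imply $d_t\le e_t$. At $t=h$ they also imply

$$V_h^\star(x)-Q_h^\star(x,\widehat\pi_h(x))\le w_h+2e_h(x).\tag{C.2}$$

**Concluding the proof.** Actions in the window are uniform. Bounding each maximum of squares by a sum and using Jensen's inequality gives

$$\|e_t\|\le\sqrt A\,(\epsilon_{\mathrm{reg}}+\|d_{t+1}\|).$$

Since $A^m\le A\epsilon_1^{-\kappa}$, our choice of $n'$ ensures $A^{m/2}\epsilon_{\mathrm{reg}}\le\epsilon_1$. Therefore

$$\|e_h\|\le\epsilon_{\mathrm{reg}}\sum_{k=1}^mA^{k/2}\le4A^{m/2}\epsilon_{\mathrm{reg}}\le4\epsilon_1.$$

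Also $w_h\in\{0,\rho^m\}$, so $w_h\le\epsilon_1$. The mean of (C.2) under $\widehat\pi$ is thus at most $9\epsilon_1$. Summing over $h$,

$$V_0^\star-V_0^{\widehat\pi}=\sum_{h=1}^H\mathbb E^{\widehat\pi}[V_h^\star(x_h)-Q_h^\star(x_h,a_h)]\le9H\epsilon_1\le\epsilon.\qquad\square$$

## D Lower Bound Proofs

### D.1 A Combination Lock with a Shifted Display

**Simulator.** Identify $\mathcal A$ with $\mathbb Z_A$. The construction has integer parameters $J,L\ge1$ and probabilities $\omega$, $\beta$ and $\chi\le1/2$. A state is a tuple $(i,j,g,\sigma)$, which evolves as follows.

- The *context* $i$ is drawn uniformly from $\{1,\dots,J\}$ at the start and then stays fixed.
- The *depth* $j\in\{0,\dots,L,\mathsf{end}\}$ is an uncontrolled Markov chain. From $j<L$ it moves to $j+1$ with probability $\omega$ and to $0$ otherwise. From $L$ it moves to $\mathsf{end}$, which is absorbing.
- At depths $1,\dots,L$ the *symbol* $\sigma$ is drawn afresh. It is a blank $*$ with probability $1-\beta$ and is uniform on $\mathcal A$ otherwise. At other depths it is blank. An action $a$ is *valid* if $\sigma\in\{*,a\}$.
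- The *flag* $g$ equals $1$ at depths $0$, $1$ and $\mathsf{end}$. On a move from depth $j\ge1$ to $j+1$, it becomes $g\cdot\mathbb I\{a\text{ is valid}\}$.

The reward is $g\cdot\mathbb I\{a\text{ is valid}\}$ at depth $L$ and zero elsewhere. It is optimal always to play a valid action, so $V^{\mathsf{sim}}$ does not depend on $\sigma$. The optimal value is the probability $p$ that depth $L$ is reached by step $H$.

**Real environments.** An observation is a tuple $(i,j,y,o,z)$. The context and depth evolve as above, and the *displayed symbol* $o$ is drawn afresh with the law of $\sigma$.

The word $y=(y_1,\dots,y_{j-1})$ records the current climb and is empty at depths $0$, $1$ and $\mathsf{end}$. Its entry $y_k$ is $a-o$ for the action and displayed symbol at depth $k$. Any arithmetic involving a blank returns a blank. The variable $z$ is drawn afresh, equals $0$ or $1$ with probability $\chi$ each, and equals $\bot$ otherwise.

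For $\theta\in\mathcal A^{J\times L}$, define at depths $1,\dots,L$

$$\psi_\theta(i,j,y,o,z):=\big(i,\ j,\ \mathbb I\{y_k\in\{*,\theta_{ik}\}\text{ for all }k<j\},\ o+\theta_{ij}\big),$$

and let $\psi_\theta$ return $(i,j,1,*)$ at other depths. The environment $\mathcal M_\theta$ has the transitions just described and pays the simulated reward at $(\psi_\theta(x),a)$. Only its rewards depend on $\theta$.

The map $\psi_\theta$ carries real transitions exactly to simulated ones. Thus Assumptions 1 and 3 hold with $\Psi=\{\psi_\theta\}$ and $\epsilon_{\mathrm{sim}}=\epsilon_{\mathrm{dec}}=0$, and $V_0^\star=p$.

**Perception.** At depths $0$ and $\mathsf{end}$ the module returns the true state, which does not depend on $\theta$. At other depths it abstains if $z=\bot$ and returns $(i,j,z,o)$ otherwise. This reading is right whenever $z$ equals the true flag. So Assumption 2 holds with $\xi=0$ provided that

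$$\alpha\le1-\omega+\omega\chi\qquad\text{and}\qquad\eta\ge\omega\chi.\tag{D.1}$$

**Lemma D.1.** Let $\nu:=(1-\beta+\beta/A)^L$. If $\theta$ is uniform, then every algorithm using $T$ episodes satisfies

$$\mathbb E[V_0^{\widehat\pi}]\le p\,\nu\,(1+Tp/J).$$

In particular, if $\nu\le1/4$ and $T\le J/(4p\nu)$, its expected suboptimality is at least $p/2$.

*Proof.* Regard the execution of $\widehat\pi$ as episode $T+1$. An episode that reaches depth $L$ in context $i$ completes a word of length $L$. It is rewarded exactly when this word *matches* $\theta_i$, meaning that the two agree at every nonblank position.

Fix $i$. Using the same randomness, run the algorithm a second time with all rewards in context $i$ replaced by zero. This second run is independent of $\theta_i$, and it coincides with the first run until it completes a matching word in context $i$.

A word from the second run with $N$ nonblank positions matches with probability $A^{-N}$. Contexts, depths and blanks are independent of one another and are unaffected by actions. Given the contexts and depths, $N$ is binomial with parameters $(L,\beta)$, so each completed word matches with probability $\nu$.

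Let $E_i$ be the event that episode $T+1$ has context $i$ and reaches depth $L$. It has probability $p/J$ and is independent of the first $T$ episodes. For episode $T+1$ of the first run to be rewarded in context $i$, the event $E_i$ must occur and the second run must complete a matching word in context $i$ at some point. This has probability at most

$$\frac pJ\Big(\nu+T\cdot\frac pJ\cdot\nu\Big).$$

Summing over $i$ proves the lemma. $\square$

### D.2 Proofs of Theorem 3 and Proposition 2

*Proof of Theorem 3, part 1.* Here $\rho=1-\alpha+\eta$. Take $\omega=\rho$, $\beta=1$ and $\chi=\eta/\rho$. The condition $\alpha+\eta\le1$ gives $\chi\le1/2$, and (D.1) holds with equality.

Let $p_0$ be the probability that the depth chain, started at $0$, reaches $L$ by step $H$. For $t=2,\dots,H-L$, consider the event that the depth is $0$ at step $t$ and then rises $L$ times in a row. These events are disjoint, and each has probability at least $(1-p_0)(1-\rho)\rho^L$. Hence

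$$p_0\ge(H-L-1)(1-p_0)(1-\rho)\rho^L\ge4\epsilon\,(1-p_0),$$

where we used $H-L-1\ge H/2$ and the definition of $L$. Since $\epsilon\le1/4$, it follows that $p_0\ge2\epsilon$.

Start the chain at $0$ with probability $2\epsilon/p_0$ and at $\mathsf{end}$ otherwise, so that $p=2\epsilon$. We have $\nu=A^{-L}\le1/4$. By Lemma D.1, the expected suboptimality is at least $\epsilon$ whenever $T\le JA^L/(8\epsilon)$. The claim follows because

$$A^L\ge\frac1A\left(\frac{(1-\rho)H}{8\epsilon}\right)^\kappa.\qquad\square$$

*Proof of Theorem 3, part 2.* Take $J=1$, $L=H$, $\omega=\beta=1$ and $\chi=\alpha\le1/2$, and start at depth $1$. Then (D.1) holds, $p=1$, and $\nu=A^{-H}\le1/4$. Apply Lemma D.1. $\square$

If this last lock starts at depth $1$ only with probability $p$, and at $\mathsf{end}$ otherwise, then the module is exact throughout a fraction $1-p$ of episodes. Lemma D.1 still gives expected suboptimality at least $p/2$ for $T\le A^H/(4p)$. This proves the claim at the end of Section 4.4.

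*Proof of Proposition 2.* Take $A=2$, $J=1$, $L=H$, $\omega=1$, $\chi=1/2$ and the given $\beta$, and start at depth $1$. Then (D.1) holds with $\alpha=\eta=1/2$.

The reading is exact when the symbol is blank and $z$ equals the flag, which has probability $(1-\beta)/2$. Every action is optimal when the symbol is blank. This proves part 1. Part 2 follows from Lemma D.1, since $p=1$ and $\nu=(1-\beta/2)^H\le e^{-\beta H/2}$. $\square$

### D.3 Proof of Proposition 1

Use the simulator from the proof of Proposition 2, omitting the single context. For $\theta\in\{0,1\}^H$, let the state $(j,g,\sigma)$ now be observed as $(j,g,\sigma-\theta_j)$. Let $\Psi$ consist of the corresponding inverse maps, and let $\widehat\psi$ be the identity. The reading is exact whenever the symbol is blank, so Assumption 2 holds with $\alpha=1-\beta$ and $\eta=\beta$.

Draw $\theta$ uniformly. The displayed symbols have the same law for every $\theta$, so we generate them independently of $\theta$. Nothing observed in an episode before the action $a_h$ then depends on $\theta_h$. Consequently, a policy chosen without information about $\theta_h$ plays a valid action at step $h$ with conditional probability $1-\beta/2$.

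Each of the $T$ data episodes therefore has flag $1$ at step $H/2+1$ with probability $\nu':=(1-\beta/2)^{H/2}$. Form a second dataset from the same randomness, with the flag forced to $0$ from step $H/2+1$ onward. The two datasets differ with probability at most $T\nu'$.

The second dataset and $\theta_1,\dots,\theta_{H/2}$ are jointly independent of the remaining coordinates of $\theta$. A policy computed from that dataset plays validly at all of the last $H/2$ steps with probability $\nu'$, so its expected value is at most $\nu'$. Hence

$$\mathbb E[V_0^{\widehat\pi}]\le(T+1)\nu'\le(T+1)e^{-\beta H/4},$$

and the same bound holds for some fixed $\theta$. $\square$
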